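# Tight Online Pacing under Stochastic Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with an arbitrary sequence of objectives, fixed in advance, and i.i.d. equality and inequality constraints of unknown distribution. Wei, Yu and Neely obtained $O(\sqrt T)$ regret and constraint violation in this setting and used the equality constraints to pace budgets. We ask how closely the *realized* spending can follow its target on every time interval, and at what cost in regret. We show that the answer is determined, instance by instance and up to a logarithmic factor in the pacing error, by the dual function of the in-hindsight program alone. With $O(\sqrt T)$ regret, a unique multiplier and a dual error bound of exponent $\beta$ give pacing error $O(T^{(1-\beta)/2}\log T)$. Arbitrary convex objectives admit $O(T^{1/4}\log T)$ for most targets. For linear problems on the $d$-dimensional simplex with constraints in general position, the error is $O(\log(dT))$ for every objective sequence. The exponents and the last rate are optimal. Against objectives that react to the spending, $\sqrt T$ cannot be improved.

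## 1 Introduction

We consider a decision maker who picks a point $\mu^t$ from a compact convex set $\Delta\subseteq\mathbb R^d$ in slots $t=0,\dots,T-1$. After each decision it observes a convex objective $f^t$, convex constraint functions $g_i^t$, and vectors $h_j^t$. The objectives vary arbitrarily, and the constraints are i.i.d. over time. Regret is measured against the in-hindsight program
$$
\min_{\mu\in\Delta}\ \frac1T\sum_{t=0}^{T-1}f^t(\mu)\quad\text{s.t.}\quad \mathbb E\,g_i^0(\mu)\le0\ \ (i\le L),\qquad \mathbb E\langle h_j^0,\mu\rangle=b_j\ \ (j\le M).\tag{1}
$$

For inequality constraints, Yu et al. (2017) proved $O(\sqrt T)$ regret and violation under the Slater condition, and Kim and Lee (2023) reduced the terminal violation to zero. Yu et al. (2026) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without the Slater condition. Aggarwal (2026) bounds the largest overspend on any interval by $O(\sqrt{T\log T})$ for noisily observed adversarial constraints. Braverman et al. (2026) compete with experts whose own spending stays near a schedule.

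Wei et al. (2019) treated equality constraints. They proved $O(\sqrt T)$ regret and violation assuming bounded Lagrange multipliers on every window of $\sqrt T$ slots, a condition they call SELM. Their application is budget pacing, where each cluster of servers must consume a prescribed share of a resource. They work with windows because the multiplier of (1) appears to say little about individual slots.

An equality cannot be tightened, so the usual route to small violation is closed. Even the solution of (1) typically misses its realized target by order $\sqrt T$. The decision maker, however, sees its imbalance and can react. This raises our question: *how tightly can the realized constraints be paced, and does the in-hindsight dual function decide the cost after all?*

For stationary costs, related trade-offs are classical. Berry and Gallager (2002) found a square-root law between energy and delay, and Neely (2007) obtained logarithmic delay in piecewise linear cases. Huang and Neely (2011), the closest work to ours, traced these two regimes to the local shape of the dual function. Onyeze et al. (2025) study two-sided inventories, and Yang et al. (2025) learn unknown stationary demand.

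These results steer a queue around a fixed optimal operating point. With arbitrary objectives no such point is available while the algorithm runs. Program (1) is known only at the end, and the objectives can be chosen to charge for any predictable correction.

### 1.1 Contributions

Let $\phi(\delta)$ be the average increase in the value of (1) when one right-hand side is moved by $\pm\delta$. We show that the regret needed to keep the violation on every interval below $B$ lies between
$$
\tfrac14T\phi(c/B)-O(\sqrt T)\qquad\text{and}\qquad T\phi(C\log T/B)+O(\sqrt T),
$$
for $B$ between constant multiples of $\log T$ and $\sqrt T$. The lower bound holds for every average objective and every constraint distribution with nondegenerate noise. The upper bound holds for every sequence with that average, and the algorithm knows neither $\phi$ nor the distribution. The consequences at $O(\sqrt T)$ regret are as follows.

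| In-hindsight program | Pacing error | Lower bound |
|---|---|---|
| Several multipliers | $O(\sqrt T\log T)$ | $\Omega(\sqrt T)$ |
| Unique multiplier, error bound exponent $\beta<1$ | $O(T^{(1-\beta)/2}\log T)$ | $\Omega(T^{(1-\beta)/2})$ |
| Any convex objectives, most right-hand sides | $O(T^{1/4}\log T)$ | $\Omega(T^{1/4})$ |
| Linear on the simplex, general position | $O(\log(dT))$ | $\Omega(\log(dT))$ |

To our knowledge, no violation bound below $\sqrt T$ was known for stochastic equality constraints together with $O(\sqrt T)$ regret against arbitrary objectives.

The algorithm randomizes among learners with slightly shifted targets. Switching between shifted targets is the drift steering of the queueing papers above. Probabilities that are linear in the imbalance appear in the self-balancing walk of Alweiss et al. (2021), and sample splitting is a standard debiasing device (Chernozhukov et al., 2018). Our contribution is to combine them so that the feedback has nearly zero mean *given the trajectories of all the learners*. The learners then need to be good only in total over the horizon, which is why only (1) matters.

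### 1.2 Notation

Let $m=L+M\ge1$, $T\ge2$ and $[x]_+=\max\{x,0\}$. On $\mathbb R^m$, $|\cdot|$ is the sup norm and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. Matrices carry the induced norm.

We write $z\preceq u$ if $z_i\le u_i$ for $i\le L$ and $z_i=u_i$ for $i>L$. The violation of $z$ is $|z|_+=\min\{|u|:z\preceq u\}$. It is subadditive and at most $|z|$. The dual cone is $\mathcal Y=\mathbb R_+^L\times\mathbb R^M$. The history before slot $t$, including past random draws, is $\mathcal F_t$.

## 2 Problem Formulation and Algorithms

### 2.1 Basic definitions

Fix a norm on $\mathbb R^d$ and a continuous function $\omega:\Delta\to[0,R]$ that is 1-strongly convex for it. Suppose the objectives have subgradients of dual norm at most $D$. A *learner* on a nonempty closed convex set $K\subseteq\Delta$, started at slot $2n$, proposes the lazy mirror descent iterates
$$
x^t=\arg\min_{x\in K}\ \sum_{\tau=2n}^{t-1}\langle\nabla f^\tau(x^\tau),x\rangle+D\sqrt{2n/R}\;\omega(x).
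$$
The proposals depend only on $K$ and the objectives, whether or not they are played.

**Lemma 1** (Shalev-Shwartz, 2012, Theorem 2.11). *A learner that runs for at most $2n$ slots satisfies $\sum_t(f^t(x^t)-f^t(x))\le2D\sqrt{2Rn}\le3D\sqrt{Rn}$ for every $x\in K$.*

### 2.2 Problem formulation

Collect the constraints in the vector
$$
c^t(\mu)=\big(g_1^t(\mu),\dots,g_L^t(\mu),\ \langle h_1^t,\mu\rangle-b_1,\dots,\langle h_M^t,\mu\rangle-b_M\big).
$$
The functions $c^t$ are continuous and i.i.d. with unknown mean $\bar c$. Except in Theorem 4(b), the objectives form an arbitrary deterministic sequence, with average $\bar f$. Objectives that are random but independent of the constraints are covered by conditioning. With $\mu^*$ a solution of (1), define the regret and the *pacing error* by
$$
\mathrm{Reg}=\sum_{t=0}^{T-1}\mathbb E\big[f^t(\mu^t)-f^t(\mu^*)\big],\qquad 
\mathcal P=\max_{0\le t\le t'<T}\Big|\sum_{\tau=t}^{t'}c^\tau(\mu^\tau)\Big|_+ .
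$$

**Assumption 1** (Boundedness).

1. The objectives are convex, satisfy $|f^t|\le F$, and have subgradients of dual norm at most $D$.
2. $|c^t(\mu)|\le1$ on $\Delta$.
3. For some $\Gamma\ge\sqrt{2\log(2m)}$ and all $n\ge1$,
$$\mathbb E\sup_{\mu\in\Delta}\Big|\frac1n\sum_{t<n}c^t(\mu)-\bar c(\mu)\Big|\le\frac{\Gamma}{\sqrt n}.$$

For uniformly Lipschitz constraints, standard chaining gives item 3 with $\Gamma=O(\sqrt{d+\log m})$. For affine constraints on the simplex, the sub-Gaussian maximal inequality gives $\Gamma=\sqrt{2\log(2md)}$.

**Remark 1.** Wei et al. measure the violation of $\sum_t\bar c(\mu^t)$. This differs from the realized sum by a martingale, so $\mathbb E|\sum_t\bar c(\mu^t)|_+\le\mathbb E\mathcal P+\sqrt{2T\log(2m)}$. Any $O(\sqrt T)$ bound on $\mathbb E\mathcal P$ therefore implies a guarantee of their form.

### 2.3 The in-hindsight value function

For $u\in\mathbb R^m$ and $y\in\mathcal Y$, put
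$$
K(u)=\{\mu\in\Delta:\bar c(\mu)\preceq u\},\qquad v(u)=\min_{K(u)}\bar f,\qquad q(y)=\min_{\mu\in\Delta}\ \bar f(\mu)+\langle y,\bar c(\mu)\rangle .
$$
The function $v$ is convex, with $v(u)=+\infty$ when $K(u)$ is empty. A *multiplier* is a maximizer of $q$ on $\mathcal Y$.

**Assumption 2** (Margin). For some $\varepsilon\in(0,1]$, the set $K(u)$ is nonempty whenever $|u|\le\varepsilon$.

For $0<\delta\le\varepsilon/2$, define
$$
U=\{\pm\delta\mathbf e_j:j\le m\},\qquad \phi(\delta)=\frac1{2m}\sum_{u\in U}v(u)-v(0).
$$
The following facts are classical. A proof is in the Supplement (Section 6.1).

**Lemma 2.** *Under Assumptions 1 and 2,*
$$
v(u)=\max_{y\in\mathcal Y}\ q(y)-\langle y,u\rangle\qquad\text{for }|u|<\varepsilon.\tag{2}
$$
*Every multiplier satisfies $\|y^*\|_1\le2F/\varepsilon$, and $0\le\phi(\delta)\le2F\delta/\varepsilon$. Conversely, if Assumption 2 fails, the set of multipliers is empty or unbounded.*

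By (2), the dual function determines $\phi$. Lemma 2 applies equally to the average objective of any window, so Assumption 2 is equivalent to SELM.

### 2.4 Steered mirror descent

We run one learner for each target $u\in U$. Choosing among them uniformly costs $T\phi(\delta)+O(\sqrt T)$, and tilting the choice produces a restoring drift of order $\delta/m$.

The difficulty is that two proposals can differ in loss by a constant. A tilt with nonzero mean can therefore be charged in full. An error of $n^{-1/2}$ in the estimated constraints would induce a mean tilt of order $n^{-1/2}/\delta$, which is too large. Step 1 below removes this bias using a second sample.

> **Algorithm 1.** Given $\delta\in(0,\varepsilon/2]$, set
> $$\ell=\big(\Gamma+\sqrt{8\log(2mT)}\big)^2,\qquad n_0=256m^2\ell/\delta^2,\qquad W=144m\ell/\delta .$$
> Play arbitrarily in slots 0 and 1. For $n=1,2,4,\dots$, *epoch $n$* consists of the slots $2n\le t<\min\{4n,T\}$. In this epoch, let $\hat c$ be the average of $c^0,\dots,c^{n-1}$ and $\tilde c$ the average of $c^n,\dots,c^{2n-1}$. Put $\hat K(u)=\{\mu\in\Delta:\hat c(\mu)\preceq u\}$. If a set used below is empty, use $\Delta$ instead.
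>
> **Warm-up epochs ($n<n_0$).** Play the proposals of a learner on $\{\mu\in\Delta:|\hat c(\mu)|_+\le\sqrt{\ell/n}\}$.
>
> **Steering epochs ($n\ge n_0$).** For each $u\in U$, start a learner on $\hat K(u)$, with proposals $x_u^t$. For a function $\psi$ on $\Delta$, write $A_t\psi=\frac1{2m}\sum_{u\in U}\psi(x_u^t)$. In the first steering epoch set $Z(2n)=0$. In each slot $t$:
>
> 1. Set $r_t=A_t(\tilde c-\hat c)+Z(2n)/(2n)$ and $\theta_t=\min\{2|r_t|/\varepsilon,\,1/2\}$. Choose $z^t\in\hat K\big(-\varepsilon r_t/(2|r_t|)\big)$, with $0/0=0$.
> 2. Set $X_t=Z(t)-\frac{4n-t}{2n}Z(2n)$. Let $s_t$ be $X_t/(2W)$ clipped entrywise to $[-\frac12,\frac12]$.
> 3. Play $\mu^t=z^t$ with probability $\theta_t$, and $\mu^t=x_u^t$ with probability $\big(1-\theta_t-\langle s_t,u\rangle/\delta\big)/(2m)$. Let $u^t$ be the argument of the set $\hat K(\cdot)$ from which $\mu^t$ was taken.
> 4. Observe $f^t$ and $c^t$. Set $Y_t=c^t(\mu^t)-\hat c(\mu^t)+u^t$ and $Z(t+1)=Z(t)+Y_t$.

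The probabilities in step 3 are nonnegative and sum to one, and $|Y_t|\le3$. When $\hat K(u^t)$ is nonempty, we have $c^t(\mu^t)\preceq Y_t$. Thus $Z$ records the realized imbalance, with slack added in the inequality coordinates.

## 3 Main results

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with any $\delta\in(0,\varepsilon/2]$ satisfies*
$$
\mathrm{Reg}\le T\phi(\delta)+\Big(8D\sqrt R+\frac{160F\Gamma}{\varepsilon}\Big)\sqrt T .
$$
*Moreover, the bound*
$$
\mathcal P\le\frac{900\,m\ell}{\delta}=O\Big(\frac{m(\Gamma^2+\log T)}{\delta}\Big)
$$
*holds with probability at least $1-T^{-3}$, and also in expectation.*

The term $T\phi(\delta)$ is necessary whenever the constraints are noisy in every direction.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and, for some $\sigma>0$, $\operatorname{Var}\langle a,c^0(\mu)\rangle\ge\sigma^2\|a\|_1^2$ for all $a\in\mathbb R^m$ and $\mu\in\Delta$. Let $\kappa=\sigma^3/8$ and $\kappa/\sqrt T\le\delta\le\min\{\kappa,\varepsilon\}/2$. On the sequence $f^t\equiv\bar f$, every algorithm with $\mathbb E\mathcal P\le\kappa^2/(16\delta)$ has*
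$$
\mathrm{Reg}\ge\tfrac14T\phi(\delta)-\frac F\varepsilon\sqrt T .
$$
*This holds even if the algorithm knows $\bar f$ and the distribution of the constraints.*

Wei et al. discuss the classical error bound condition on dual functions, whose exponent affects only the constants in their analysis. For pacing, it determines the rate. In the next two corollaries, all problem constants are independent of $T$, and $T$ is large. The proofs are in Section 6.3.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Suppose (1) has a unique multiplier $y^*$, and for some $\beta\in(0,1]$ and $C_0,\tau_0>0$,*
$$|y-y^*|\le C_0\big(q(y^*)-q(y)\big)^\beta\quad\text{for all }y\in\mathcal Y\text{ with }q(y^*)-q(y)\le\tau_0 .$$
*Then a suitable $\delta=\Theta(T^{-(1-\beta)/2})$ gives $\mathrm{Reg}\le O(\sqrt T)$ and $\mathbb E\mathcal P=O(T^{(1-\beta)/2}\log T)$.*

*(b) For each $\beta\in(0,1)$, there is such an instance on which $O(\sqrt T)$ regret forces $\mathbb E\mathcal P=\Omega(T^{(1-\beta)/2})$.*

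*(c) The choice $\delta=\varepsilon/(2\sqrt T)$ always gives $O(\sqrt T)$ regret and $\mathbb E\mathcal P=O(\sqrt T\log T)$. On any fixed instance of Theorem 2 with two distinct multipliers, $O(\sqrt T)$ regret forces $\mathbb E\mathcal P=\Omega(\sqrt T)$.*

The obstruction in (c) is exceptional, whatever the objectives are.

**Corollary 2.** *Fix objectives and constraints satisfying Assumptions 1 and 2. For a shift $b\in[-\varepsilon/2,\varepsilon/2]^m$ of the right-hand sides, run Algorithm 1 on the constraints $(c^t-b)/2$, with margin $\varepsilon/4$ and $\delta=\varepsilon T^{-1/4}/8$. Then $\mathbb E\mathcal P=O(T^{1/4}\log T)$ for every $b$. For each $\alpha\in(0,1)$, all $b$ outside a set of relative volume at most $\alpha$ satisfy*
$$\mathrm{Reg}\le O(\sqrt T)+F\sqrt T/\alpha .$$
*There is an instance on which $O(\sqrt T)$ regret forces $\mathbb E\mathcal P=\Omega(T^{1/4})$ for every such $b$.*

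### 3.1 Proof of the pacing bound

In a given epoch, let $\hat\eta=\sup_\Delta|\hat c-\bar c|$ and $\tilde\eta=\sup_\Delta|\tilde c-\bar c|$. The first lemma compares the estimated and true feasible sets. It is proved in Section 6.2.

**Lemma 3.** *Suppose $\hat\eta\le\varepsilon/4$. Then $\hat K(u)\ne\emptyset$ for $|u|\le3\varepsilon/4$. For every $u\in U$ and $\mu\in K(u)$, there is $\mu'\in\hat K(u)$ with $f^t(\mu')\le f^t(\mu)+8F\hat\eta/\varepsilon$ for all $t$.*

Now fix a steering epoch and let $\mathcal S=\sigma(c^0,\dots,c^{n-1})$. Since the objectives are deterministic, *every proposal $x_u^t$ of the epoch is $\mathcal S$-measurable*. Put $\chi=\bar c-\hat c$ and $\gamma=\delta/(2mW)$, and define
$$
E_t=\frac1{2\delta^2}\sum_{u\in U}\chi(x_u^t)\,u^{\mathsf T}\ \text{ if }\hat\eta\le\frac{\delta}{16m},\qquad E_t=0\ \text{ otherwise}.
$$
The entries of $E_t$ are at most $1/(16m)$ in absolute value. Hence $P_t=I-\gamma(I+E_t)$ is $\mathcal S$-measurable and has norm at most $1-\gamma/2$. For a sequence of vectors $x_\tau$, write
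$$
(\mathcal Lx)_t=\sum_{\tau=2n}^{t-1}\Phi_{t,\tau}x_\tau,\qquad \Phi_{t,\tau}=P_{t-1}\cdots P_{\tau+1},
$$
where an empty product is $I$. For $2n\le t\le\min\{4n,T\}$,
$$
\sum_\tau\|\Phi_{t,\tau}\|^2\le\sum_\tau\|\Phi_{t,\tau}\|\le\min\{2/\gamma,\,2n\}.\tag{3}
$$
Three sequences drive the imbalance:
$$
\xi_t=Y_t-\mathbb E[Y_t\mid\mathcal F_t],\qquad w_t=A_t(\bar c-\tilde c),\qquad \rho_t=\theta_t\big(\chi(z^t)-A_t\chi\big).
$$
They satisfy $|\xi_t|\le6$, $|w_t|\le\tilde\eta\le2$ and $|\rho_t|\le2\theta_t\hat\eta\le\hat\eta$. Since $\mathcal S\subseteq\mathcal F_t$ and $\tilde c$ is independent of $\mathcal S$,
$$
\mathbb E[\xi_t\mid\mathcal S]=\mathbb E[w_t\mid\mathcal S]=0.\tag{4}
$$

**Lemma 4.** *If $\hat\eta\le\delta/(16m)$, $|r_t|\le\varepsilon/4$ and $|X_t|\le W$, then $X_{t+1}=P_tX_t+\xi_t+w_t+\rho_t$.*

*Proof.* The hypotheses give $\theta_t=2|r_t|/\varepsilon$ and $s_t=X_t/(2W)$. The function $c^t$ is independent of the history and of the draw in step 3. Using $\sum_{u\in U}u=0$ and $\sum_{u\in U}uu^{\mathsf T}=2\delta^2I$, we obtain
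$$
\mathbb E[Y_t\mid\mathcal F_t]=\mathbb E[\chi(\mu^t)+u^t\mid\mathcal F_t]
=-r_t+\theta_t\chi(z^t)+(1-\theta_t)A_t\chi-\frac\delta m(I+E_t)s_t .
$$
Substitute this and the definition of $r_t$ into $X_{t+1}=X_t+Y_t+Z(2n)/(2n)$. ∎

Let $t_1\le\min\{4n_0,T\}$ be the number of slots that do not belong to steering epochs. The next lemma is proved in Section 6.2.

**Lemma 5.** *Let $\mathcal G$ be the event on which the following hold.*

1. *$\hat\eta,\tilde\eta\le\sqrt{\ell/n}$ in every epoch.*
2. *$|(\mathcal L\xi)_t|\le W/2$ in every steering epoch, for $2n\le t\le\min\{4n,T\}$.*
3. *$|\sum_{\tau<t}(c^\tau-\bar c)(\mu^\tau)|\le2\sqrt{\ell n_0}$ for all $t\le t_1$.*

*Then $\Pr(\mathcal G)\ge1-T^{-3}$. In addition, $\mathbb E|(\mathcal L\xi)_t|\le3\Gamma\sqrt{2n}$.*

On this event the clipping in steps 1 and 2 is never active.

**Lemma 6.** *On $\mathcal G$, throughout every steering epoch,*
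$$
X_t=(\mathcal L(\xi+w+\rho))_t,\qquad |X_t|\le W,\qquad |Z(t)|\le2W .
$$
*Furthermore, $\mathbb E[|Z(2n)|\mathbf 1_{\mathcal G}]\le6\Gamma\sqrt n$.*

*Proof.* On $\mathcal G$, the condition $n\ge n_0$ gives $\hat\eta,\tilde\eta\le\delta/(16m)$. Suppose $|Z(2n)|\le W$, as is true in the first steering epoch. Then
$$
|r_t|\le\hat\eta+\tilde\eta+\frac W{2n_0}\le\frac\delta{8m}+\frac{9\delta}{32m}\le\frac\varepsilon4 .
$$
We have $X_{2n}=0$. If $|X_\tau|\le W$ for $2n\le\tau<t$, Lemma 4 gives the stated formula for $X_t$. By (3),
$$
|X_t|\le\frac W2+\frac2\gamma(\hat\eta+\tilde\eta)\le\frac W2+\frac{4mW}\delta\cdot\frac\delta{8m}=W .
$$
Induction on $t$ proves the first two claims, and $|Z(t)|\le|X_t|+|Z(2n)|\le2W$. Since $Z(4n)=X_{4n}$, the hypothesis $|Z(2n)|\le W$ passes to the next epoch.

Finally, the other bound in (3) gives
$$
\mathbb E[|Z(4n)|\mathbf 1_{\mathcal G}]\le3\Gamma\sqrt{2n}+2n\,\mathbb E(\hat\eta+\tilde\eta)\le6\Gamma\sqrt{2n},
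$$
which is the last claim for epoch $2n$. ∎

We now bound $\mathcal P$ on $\mathcal G$, splitting an interval at $t_1$. By Lemma 3, $c^t(\mu^t)\preceq Y_t$ during steering, so the later part contributes at most $4W$.

In a warm-up epoch the learner's set contains $K(0)$, so it is nonempty and $|\bar c(\mu^t)|_+\le2\sqrt{\ell/n}$. Summing over powers of two and using item 3 of Lemma 5, the earlier part contributes at most
$$
2+\sum_{n<n_0}4\sqrt{\ell n}+4\sqrt{\ell n_0}\le2+18\sqrt{\ell n_0}=2+2W .
$$
Thus $\mathcal P\le6W+2$ on $\mathcal G$. Since always $\mathcal P\le T$, we also get $\mathbb E\mathcal P\le6W+3\le900m\ell/\delta$.

### 3.2 Proof of the regret bound

For $u\in U$, let $\mu_u$ attain $v(u)$, and put $f_\delta^t=\frac1{2m}\sum_{u\in U}f^t(\mu_u)$. These comparators are the same in all epochs, and
$$
\mathrm{Reg}=T\phi(\delta)+\sum_t\mathbb E\big[f^t(\mu^t)-f_\delta^t\big].\tag{5}
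$$
In a steering slot, step 3 gives
$$
\mathbb E[f^t(\mu^t)\mid\mathcal F_t]\le A_tf^t+2F\theta_t-\langle a_t,s_t\rangle,\qquad a_t=\frac1{2m\delta}\sum_{u\in U}f^t(x_u^t)\,u .
$$
The vector $a_t$ is $\mathcal S$-measurable, and $\|a_t\|_1\le F$. Define $\check s_t=(\mathcal L(\xi+w))_t/(2W)$ on the whole probability space. The matrices $\Phi_{t,\tau}$ are also $\mathcal S$-measurable, so (4) yields the key cancellation
$$
\mathbb E\langle a_t,\check s_t\rangle=0 .
$$
Consequently $\mathbb E[f^t(\mu^t)-f_\delta^t]\le\mathbb E\Psi_t$, where
$$
\Psi_t=A_tf^t-f_\delta^t+2F\theta_t+F|s_t-\check s_t| .
$$
In all other slots, set $\Psi_t=f^t(\mu^t)-f_\delta^t$. We bound $\sum_t\mathbb E\Psi_t$ in three parts.

*Steering epochs on $\mathcal G$.* Throughout the epoch,
$$
\theta_t\le\bar\theta:=\frac2\varepsilon\Big(\hat\eta+\tilde\eta+\frac{|Z(2n)|}{2n}\Big).
$$
Lemma 6 gives $\mathbb E[\bar\theta\mathbf 1_{\mathcal G}]\le10\Gamma/(\varepsilon\sqrt n)$. It also gives, on $\mathcal G$,
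$$
|s_t-\check s_t|=\frac{|(\mathcal L\rho)_t|}{2W}\le\frac{2\bar\theta\hat\eta}{\gamma W}=\frac{4m\hat\eta}\delta\,\bar\theta\le\frac{\bar\theta}4 .
$$
Applying Lemmas 1 and 3 to each learner, we have $\sum_t(A_tf^t-f_\delta^t)\le3D\sqrt{Rn}+16nF\hat\eta/\varepsilon$ on $\mathcal G$. The expected contribution of the epoch on $\mathcal G$ is therefore at most
$$
3D\sqrt{Rn}+\frac{16F\Gamma\sqrt n}\varepsilon+2n\cdot\frac{9F}4\cdot\frac{10\Gamma}{\varepsilon\sqrt n}
=\Big(3D\sqrt R+\frac{61F\Gamma}\varepsilon\Big)\sqrt n .
$$

*Warm-up epochs on $\mathcal G$.* By convexity, $\bar\mu=\frac1{2m}\sum_u\mu_u$ lies in $K(0)$, and hence in the learner's set. Also $f^t(\bar\mu)\le f_\delta^t$. By Lemma 1, the epoch contributes at most $3D\sqrt{Rn}$.

*Remaining terms.* Slots 0 and 1 contribute at most $4F$. We always have $|\check s_t|\le4T/W$, so $\Psi_t\le(3+T)F$. The complement of $\mathcal G$ thus contributes at most $T^{-2}(3+T)F\le2F$.

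The sum of $\sqrt n$ over all epochs is at most $2.5\sqrt T$. Substituting these bounds into (5) completes the proof of Theorem 1. ∎

### 3.3 Proof of the lower bound

We apply weak duality on short blocks, choosing the dual vector after seeing the noise of the block.

Let $y^*$ be a multiplier. The function $G(u)=v(u)-v(0)+\langle y^*,u\rangle$ has average $\phi(\delta)$ over $U$, so we can fix $u\in U$ with $G(u)\ge\phi(\delta)\ge0$. Let $y$ attain (2) at $u$, and put $a=y-y^*$. Then $G(u)=q(y)-v(0)-\langle a,u\rangle$. Since $q(y)\le v(0)$, this implies
$$
\delta\|a\|_1\ge\phi(\delta),\qquad q(y)\ge v(0)-\delta\|a\|_1.\tag{6}
$$

Set $Q(0)=0$. Obtain $Q(t+1)$ from $Q(t)+c^t(\mu^t)$ by taking positive parts in the first $L$ coordinates. Then $c^t(\mu^t)\preceq Q(t+1)-Q(t)$. Each of the first $L$ coordinates of $Q$ stays in $[0,\mathcal P]$, and increments of the other coordinates are interval sums. Hence $|Q(t)-Q(t')|\le\mathcal P$ for all $t,t'$.

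For an interval $I$, let $Q_I$ be the increment of $Q$ over $I$, and let $N_I=\sum_{t\in I}(c^t-\bar c)(\mu^t)$. On every sample path, the definition of $q$ gives
$$
\sum_{t\in I}\bar f(\mu^t)\ge|I|\,q(y')+\langle y',N_I-Q_I\rangle\qquad\text{for all }y'\in\mathcal Y.\tag{7}
$$
Take $|I|=k:=\lfloor\kappa^2/(4\delta^2)\rfloor$. The hypotheses give $1\le k\le T$, $\kappa\sqrt k\ge2k\delta$ and $\mathbb E\mathcal P\le k\delta/2$. Using the better of $y^*$ and $y$ in (7), together with (6), we get
$$
\sum_{t\in I}\big(\bar f(\mu^t)-v(0)\big)\ge\langle y^*,N_I-Q_I\rangle+[\langle a,N_I\rangle]_+-\|a\|_1(k\delta+\mathcal P).\tag{8}
$$

If $a\ne0$, then $S=\langle a,N_I\rangle/\|a\|_1$ is a sum of $k$ martingale differences. Each has conditional variance at least $\sigma^2$ and conditional range of length at most 2. Thus $\mathbb ES^2\ge\sigma^2k$, and integrating the Azuma–Hoeffding tail gives $\mathbb ES^4\le16k^2$. By Hölder's inequality,
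$$
\mathbb E[S]_+=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\kappa\sqrt k .
$$
So the last two terms of (8) together have expectation at least $\|a\|_1k\delta/2\ge k\phi(\delta)/2$. By (6), this also holds when $a=0$.

Sum (8) over $\lfloor T/k\rfloor\ge T/(2k)$ consecutive blocks, and use (7) with $y^*$ on the remaining slots. The $N_I$ have mean zero and the $Q_I$ telescope. Therefore
$$
\mathrm{Reg}\ge\tfrac14T\phi(\delta)-\|y^*\|_1\,\mathbb E\mathcal P .
$$
Finally, $\|y^*\|_1\le2F/\varepsilon$ and $\mathbb E\mathcal P\le\kappa\sqrt T/16\le\sqrt T/2$, because $\sigma\le1$. This proves Theorem 2. ∎

## 4 The probability simplex case

Let $\Delta$ be the probability simplex with $d\ge2$. Suppose the objectives are linear with coefficients in $[-1,1]$, and $c^t(\mu)=C^t\mu$ with entries of $C^t$ in $[-1,1]$. Here a condition on the constraints alone makes $\phi$ vanish for all objective sequences.

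Write $\bar C=\mathbb EC^0$. Let $\mathcal D$ be the set of $u$ for which the system
$$
\bar C\mu+\sum_{i\le L}\nu_i\mathbf e_i=u,\qquad\sum_k\mu_k=1,\qquad\mu,\nu\ge0\tag{9}
$$
has a solution $(\mu,\nu)$ with at most $m$ nonzero entries. Define the *gap* $\delta_0=\min_{u\in\mathcal D}|u|\le1$. The constraints are in *general position* if they are feasible and $\delta_0>0$. This is the usual nondegeneracy condition of linear programming; Kerimov et al. (2024) use a similar gap in dynamic matching.

The set $\mathcal D$ is a finite union of polyhedra of dimension below $m$. Almost every feasible right-hand side is therefore in general position.

**Theorem 3.** *Suppose the constraints are in general position. Run Algorithm 1 with $\omega(\mu)=\log d+\sum_k\mu_k\log\mu_k$, $\varepsilon=\delta_0$ and $\delta=\delta_0/2$. For every objective sequence, with absolute implied constants,*
$$
\mathrm{Reg}\le O\Big(\frac{\sqrt{T\log(md)}}{\delta_0}\Big),\qquad\mathbb E\mathcal P=O\Big(\frac{m\log(mdT)}{\delta_0}\Big).
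$$
*Any positive lower bound on the gap may be used in place of $\delta_0$.*

For comparison, the simplex algorithm of Wei et al. has regret $O(\sqrt T\log d)$ and terminal violation $O(\sqrt T\log(dT))$, without assuming linearity or general position.

**Remark 2** (Share constraints). The gap can shrink with $d$ in general, but not for the type of pacing constraint used by Wei et al. Partition the coordinates into nonempty clusters $I_1,\dots,I_{m+1}$ with shares $\pi_j\ge\pi_{\min}>0$ summing to one. Let the consumptions $h_k^t\in[0,1]$ have means at least $h_{\min}>0$, and impose the equalities given by
$$
c_j^t(\mu)=\sum_{k\in I_j}h_k^t\mu_k-\pi_j\sum_kh_k^t\mu_k,\qquad j\le m .
$$
These are feasible. A vector with at most $m$ nonzero entries misses some cluster $j$. If $j\le m$, then $\bar c_j(\mu)\le-\pi_{\min}h_{\min}$. If $j=m+1$, then $\sum_{i\le m}\bar c_i(\mu)\ge\pi_{\min}h_{\min}$. Hence $\delta_0\ge\pi_{\min}h_{\min}/m$. The shares can thus be paced to logarithmic accuracy against every exogenous price sequence.

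The next theorem shows that both logarithms are needed, and so is the restriction to objectives fixed in advance.

**Theorem 4.** *Consider the instances of this section with one equality constraint, no inequality constraint, and general position with $\delta_0\ge1/4$.*

*(a) If $\log d\le T$ and $dT$ is sufficiently large, every algorithm has $\mathbb E\mathcal P=\Omega(\log(dT))$ on some instance, whatever its regret.*

*(b) Allow $f^t$ to depend on $\mathcal F_t$. There is a constraint distribution with $d=2$ for which every algorithm that guarantees $\mathbb E\mathcal P\le B$, with $B\ge1$, can be forced to have $\mathrm{Reg}\ge T/(512B)-B$.*

Both theorems are proved in Section 6.4. For the distribution in (b), the proof also gives the $\log T$ lower bound. At $O(\sqrt T)$ regret, its optimal pacing error is thus $\Theta(\log T)$ against objectives fixed in advance and $\Omega(\sqrt T)$ against reactive ones.

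## 5 Conclusions

The dual function of the in-hindsight program determines how tightly stochastic constraints can be paced at a given regret. Up to a logarithmic factor in the pacing error and an additive $O(\sqrt T)$ in regret, an unknown distribution and an arbitrary objective sequence are no harder than the known stationary problem with the same average.

The results have several limits. Regret is bounded only in expectation, and a factor $\log T$ remains between the polynomial upper and lower bounds. Algorithm 1 needs a lower bound on the margin, and the pacing accuracy is chosen in advance. It also solves $2m+1$ convex programs over estimated constraints in each slot, so it is more expensive than a primal-dual update.

## References

V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

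R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.

M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control*, 2011.

S. Kerimov, I. Ashlagi and I. Gurvich. Dynamic matching: characterizing and achieving constant regret. *Management Science*, 2024.

Y. Kim and D. Lee. Online convex optimization with stochastic constraints: zero constraint violation and bandit feedback. arXiv:2301.11267, 2023.

M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 2007.

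C. Onyeze, S. R. Sinclair, C. Hssaine and S. Banerjee. Sequential fair allocation with replenishments: a little envy goes an exponentially long way. arXiv:2508.21753, 2025.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

X. Wei, H. Yu and M. J. Neely. Online primal-dual mirror descent under stochastic constraints. arXiv:1908.00305, 2019.

Z. Yang, S. M. Varma and L. Ying. Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097, 2025.

H. Yu, M. J. Neely and X. Wei. Online convex optimization with stochastic constraints. *NeurIPS*, 2017.

K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## 6 Supplement

### 6.1 Proof of Lemma 2

Weak duality gives $q(y)-\langle y,u\rangle\le v(u)$ for all $u$ and all $y\in\mathcal Y$. If $|u|<\varepsilon$, the convex function $v$ is finite near $u$ and has a subgradient $-y$ there. Since $v$ is nonincreasing in its first $L$ arguments, $y\in\mathcal Y$. For every $\mu\in\Delta$,
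$$
\bar f(\mu)\ge v(\bar c(\mu))\ge v(u)-\langle y,\bar c(\mu)-u\rangle .
$$
This proves (2).

Weak duality at $u=-\varepsilon\operatorname{sign}(y^*)$ gives $-F\le q(0)\le q(y^*)\le F-\varepsilon\|y^*\|_1$. Convexity gives $\phi\ge0$. It also gives, for $u\in U$,
$$v(u)-v(0)\le\frac\delta\varepsilon\big(v(\varepsilon u/\delta)-v(0)\big)\le\frac{2F\delta}\varepsilon .$$

If Assumption 2 fails, then $0$ is not interior to the convex set $\mathcal U=\{u:K(u)\ne\emptyset\}$. Some $a\ne0$ therefore satisfies $\langle a,u\rangle\ge0$ on $\mathcal U$. This forces $a\in\mathcal Y$ and $\langle a,\bar c(\mu)\rangle\ge0$ on $\Delta$. Hence $q(y+sa)\ge q(y)$ for all $s\ge0$, so a nonempty set of maximizers contains a ray. ∎

### 6.2 Supporting lemmas in the proof of Theorem 1

**Proof of Lemma 3.** The set $\hat{\mathcal U}=\{u:\hat K(u)\ne\emptyset\}$ is closed and convex. Every $u$ with $|u|\le\varepsilon$ is within distance $\hat\eta$ of it. Its support function in direction $a$ is therefore at least $(\varepsilon-\hat\eta)\|a\|_1$. By separation, it contains every $u$ with $|u|\le\varepsilon-\hat\eta$, which proves the first claim.

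For the second claim we may assume $\hat\eta>0$. Put $\lambda=4\hat\eta/\varepsilon\le1$ and $\chi=\bar c-\hat c$, so that $\hat c(\mu)\preceq u-\chi(\mu)$. The vector $u'=u+\frac{1-\lambda}\lambda\chi(\mu)$ has $|u'|\le3\varepsilon/4$, so there is $z\in\hat K(u')$. By convexity, $\mu'=(1-\lambda)\mu+\lambda z$ lies in $\hat K(u)$ and satisfies $f^t(\mu')\le f^t(\mu)+2F\lambda$. ∎

**Proof of Lemma 5.** Let $p=(2mT)^{-4}$, so that $e^{-\ell/2}\le p$.

Changing one sample changes $\hat\eta$ or $\tilde\eta$ by at most $2/n$. By McDiarmid's inequality and Assumption 1, each bound in item 1 fails with probability at most $p$.

For item 2, fix $t$ and a coordinate. The matrix $\Phi_{t,\tau}$ is $\mathcal S$-measurable, hence $\mathcal F_\tau$-measurable. The chosen coordinate of $\Phi_{t,\tau}\xi_\tau$ is thus a martingale difference in $\tau$, with conditional range of length at most $6\|\Phi_{t,\tau}\|$. By Hoeffding's lemma and (3), the coordinate of $(\mathcal L\xi)_t$ is sub-Gaussian with variance proxy $18\min\{1/\gamma,n\}$. Its absolute value exceeds $W/2$ with probability at most
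$$2e^{-\gamma W^2/144}=2e^{-\ell/2}\le2p .$$
The sub-Gaussian maximal inequality also gives $\mathbb E|(\mathcal L\xi)_t|\le\sqrt{36n\log(2m)}\le3\Gamma\sqrt{2n}$.

In item 3, each coordinate is sub-Gaussian with variance proxy $4n_0$. It violates its bound with probability at most $2e^{-\ell/2}\le2p$.

Item 1 involves at most $2T$ bounds. Items 2 and 3 together involve at most $mT$ nontrivial scalar bounds. The total failure probability is at most $4mTp\le T^{-3}$. ∎

### 6.3 Proofs of Corollaries 1 and 2

The lower bounds use the following *scalar instance*, which has one equality constraint:
$$
x\in[-\tfrac14,\tfrac14],\qquad c^t(x)=x+\zeta^t,\qquad\zeta^t\text{ i.i.d. uniform on }\{-\tfrac12,\tfrac12\}.
$$
It is an instance on the simplex with $d=2$, through $x=(\mu_1-\mu_2)/4$ and $C^t=(\zeta^t+\frac14,\ \zeta^t-\frac14)$. It has $\varepsilon=\delta_0=\frac14$, $\sigma=\frac12$ and $v=\bar f$.

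**Proof of Corollary 1.** (a) Write $\Theta(y)=q(y^*)-q(y)$. Subtracting the linear term $-\langle y^*,u\rangle$ from (2) and averaging over $U$ gives
$$
\phi(\delta)\le\sup_{y\in\mathcal Y}\ \big(\delta|y-y^*|-\Theta(y)\big).
$$
Suppose $\Theta(y)>\tau_0$. By convexity of $\Theta$, the error bound applies at $y^*+\frac{\tau_0}{\Theta(y)}(y-y^*)$, and it gives $|y-y^*|\le C_0\tau_0^{\beta-1}\Theta(y)$. Such $y$ contribute at most zero when $\delta\le\tau_0^{1-\beta}/C_0$.

For the other $y$, the expression is at most $C_0\delta\,\Theta(y)^\beta-\Theta(y)$. This is at most $(C_0\delta)^{1/(1-\beta)}$ if $\beta<1$, and at most zero if $\beta=1$. Now apply Theorem 1 with
$$\delta=\min\{\varepsilon/2,\ \tau_0^{1-\beta}/C_0\}\,T^{-(1-\beta)/2}.$$

(b) In the scalar instance take $\bar f(x)=|x|^p$ with $p=1/(1-\beta)$. Near zero, $q(y)=-(p-1)(|y|/p)^{1/\beta}$, so the hypothesis of (a) holds. Also $\phi(\delta)=\delta^p$.

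Suppose $\mathrm{Reg}\le C\sqrt T$. Take $\delta=C'T^{-(1-\beta)/2}$ with $(C')^p/4>C+F/\varepsilon$. For large $T$ this $\delta$ is admissible in Theorem 2, and the regret bound there is violated. Hence $\mathbb E\mathcal P>\kappa^2/(16\delta)$.

(c) The upper bound follows from Theorem 1 and Lemma 2. If $y$ and $y'$ are multipliers, (2) gives
$$v(\delta\mathbf e_j)+v(-\delta\mathbf e_j)-2v(0)\ge\delta|y_j-y_j'| .$$
Thus $\phi(\delta)\ge\delta\|y-y'\|_1/(2m)$. Argue as in (b), with $\delta=C'/\sqrt T$ and $C'$ large. ∎

**Proof of Corollary 2.** The constraints $(c^t-b)/2$ satisfy Assumption 1 and have margin $\varepsilon/4$. Their value function is $u\mapsto v(b+2u)$. With $h=2\delta\le\varepsilon/4$, the corresponding function $\phi$ is
$$
\phi_b(\delta)=\frac1{2m}\sum_j\big(v(b+h\mathbf e_j)+v(b-h\mathbf e_j)-2v(b)\big)\ge0 .
$$
Fix all coordinates of $b$ except the $j$th, and view $v$ as a function of that coordinate. It is convex and bounded by $F$ in absolute value on $[-\varepsilon,\varepsilon]$. It is therefore $8F/\varepsilon$-Lipschitz on $[-3\varepsilon/4,3\varepsilon/4]$. With $J(x)=v(x)-v(x-h)$,
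$$
\int_{-\varepsilon/2}^{\varepsilon/2}\big(J(x+h)-J(x)\big)\,dx=\int_{\varepsilon/2}^{\varepsilon/2+h}J-\int_{-\varepsilon/2}^{-\varepsilon/2+h}J\le\frac{16Fh^2}\varepsilon .
$$
The average of $T\phi_b(\delta)$ over $b$ is thus at most $8TFh^2/\varepsilon^2=F\sqrt T/2$. Markov's inequality and Theorem 1 give the upper bounds.

In the scalar instance with $\bar f(x)=x^2$, we have $\phi_b(\delta)=4\delta^2$ for every $b$. The lower bound follows from Theorem 2 as in Corollary 1(b). ∎

### 6.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Minimize $\bar f$ over the polytope (9) with $u=0$, and take an optimal vertex. Its support columns are linearly independent, so it has at most $m+1$ nonzero entries. Since $0\notin\mathcal D$, it has exactly $m+1$, and these columns form a basis.

The corresponding basic solution $(\mu(u),\nu(u))$ is affine in $u$. Along a ray from the origin, the first point at which a basic entry vanishes belongs to $\mathcal D$. So this solution is feasible for all $|u|\le\delta_0$, which gives Assumption 2 with $\varepsilon=\delta_0$.

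Moreover, $v(u)\le\bar f(\mu(u))$ for $|u|\le\delta_0$. The right side is affine in $u$ and equals $v(0)$ at zero. Averaging over $U$ gives $\phi(\delta_0/2)=0$. The same argument applies to any smaller positive value in place of $\delta_0$. Now apply Theorem 1 with the $\ell_1$ norm, $D=F=1$, $R=\log d$ and $\Gamma=\sqrt{2\log(2md)}$. ∎

**Proof of Theorem 4.** (a) First use the scalar instance, repeating columns if $d>2$. A run of $k$ slots with $\zeta^t=\frac12$ forces $\mathcal P\ge k/4$. For $k=\lfloor\frac12\log_2T\rfloor$, one of $\lfloor T/k\rfloor$ disjoint blocks is such a run with probability at least $1-\exp(-\lfloor T/k\rfloor/\sqrt T)$. Hence $\mathbb E\mathcal P=\Omega(\log T)$.

Next, let instance $i$ have independent $\pm1$ entries of mean $\frac12$, except that entry $i$ has mean $-\frac12$. Its gap is $\frac12$. Take zero objectives. Let $\mathbb E_0$ refer to the law in which all means are $\frac12$. The likelihood ratio of the first $t$ observations is at most $3^t$, so
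$$
\frac1d\sum_i\mathbb E_i\mu_i^t\le\frac{3^t}d\sum_i\mathbb E_0\mu_i^t\le\frac14\qquad\text{for }t\le\log_3(d/4).
$$
Since $\mathbb E_ic^t(\mu^t)=\frac12-\mathbb E_i\mu_i^t$, some instance $i$ has $\mathbb E_i\mathcal P\ge\frac14\min\{T,\log_3(d/4)\}$. The larger of the two lower bounds is $\Omega(\log(dT))$.

(b) Use the scalar instance, whose only feasible point is $x=0$. Let $S_t=\sum_{\tau<t}(x^\tau+\zeta^\tau)$ and $\psi(z)=\sqrt{z^2+B^2}$. Choose
$$f^t(x)=-\psi'(S_t)\,x .$$
The function $\psi$ is convex and 1-Lipschitz, and $\psi''\ge1/(32B)$ on $[-3B,3B]$. By Markov's inequality, $|S_t|\le2B$ with probability at least $\frac12$. Each increment of $S_t$ is at most $1\le B$ in absolute value and has conditional second moment at least $\frac14$. Taylor's formula therefore gives
$$
\mathbb E[\psi(S_{t+1})-\psi(S_t)]\ge\mathbb E[\psi'(S_t)x^t]+\frac1{512B}.
$$
Summing over $t$ and using $\psi(S_T)-\psi(0)\le|S_T|\le\mathcal P$, we conclude that
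$$
\mathrm{Reg}=-\sum_t\mathbb E[\psi'(S_t)x^t]\ge\frac T{512B}-B .\qquad∎
$$
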